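# Locality Gap and Price of Anarchy via Cost Sharing: A Short Proof for k-Facility Location

Claude

*Autonomous unpublished manuscript*

**Abstract.** Devanur, Garg, Khandekar, Pandit, Saberi and Vazirani showed that delete-add-swap local search for metric k-facility location has locality gap at most 5. They deduced the same bound on the pure price of anarchy of a network service provider game. We give a short proof of their theorem that does not pair the facilities of the local optimum with those of the global optimum. Instead, we divide the cost of the local optimum among the clients and check one inequality for a single arbitrary facility. The same inequality gives the factor 5 against the linear programming relaxation.

## 1 Introduction

The price of anarchy [8] compares the worst Nash equilibrium of a game with the socially best outcome. The locality gap [1] compares the worst local optimum of a heuristic with the global optimum. Devanur et al. [3] found a game in which the two coincide. In it, $k$ service providers choose locations in a metric network and receive VCG payments from their clients. The pure equilibria are the local optima of a k-facility location instance under deleting, adding or swapping one facility. The main theorem of [3] is that these local optima cost at most 5 times the optimum.

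The proof in [3] extends the analyses of Arya et al. [1] for k-median and for uncapacitated facility location (UFL). It uses a permutation of the clients, three classes of open facilities, four types of operations and three classes of clients. The simplest earlier proof we know is that of Gupta and Tangwongsan [4, Section 4.2], who replace the permutation by the map sending each optimal facility to its nearest open facility. Both proofs classify the open facilities by how many optimal facilities they attract. Both then build a system of test swaps from this classification and account for how often each facility and client takes part. Both also treat a local optimum with fewer than $k$ facilities by invoking a separate theorem on UFL.

Our proof needs no such classification, no system of swaps and no theorem on UFL. Let $\lambda$ be the profit of the poorest of the $k$ providers. Every client pays its own service cost, and every open facility collects its opening cost plus $2\lambda$ from its clients. These payments depend only on the local optimum. We show that no set of clients pays much more than it would cost to serve them from any one facility $o$. Otherwise, either the provider nearest to $o$ or the poorest provider would gain by moving there. The global optimum enters only in the final summation, where a fractional solution works equally well. We are not aware of an earlier proof of this fractional bound.

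Several ingredients come from earlier work.

- Checking client payments against one facility at a time is the dual fitting method, which Jain et al. [5] applied to greedy algorithms.
- Putting a uniform price on the limit of $k$ facilities is the Lagrangian relaxation of Jain and Vazirani [6]. Our thresholds for sharing a facility's cost resemble the radii of Mettu and Plaxton [10].
- Inequality (3) below is the projection lemma of [4]; see also Kanungo et al. [7]. The estimate in Case 2 of Lemma 4 adapts the treatment of far facilities in [1, 3].
- Charikar and Guha [2] compared local search for UFL with fractional solutions. Kulkarni and Mirrokni [9] used duality to bound the price of anarchy of other games.

Our contribution is the construction of the multiplier and the payments directly from a local optimum. Sections 3 and 4 rederive the connection with the game, which is due to [3]. Section 5 contains the new proof and depends only on the definitions in Section 2.

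## 2 The k-facility location problem

An instance consists of finite nonempty sets $F$ of facilities and $C$ of clients, opening costs $f_i\ge 0$ for $i\in F$, and an integer $k\ge 1$. Distances $c_{ij}$ on $F\cup C$ are nonnegative and symmetric, and they obey the triangle inequality. A *solution* is a nonempty set $S\subseteq F$ with $|S|\le k$. We write
$$\mathtt{fac}(S)=\sum_{i\in S}f_i,\qquad \mathtt{serv}(S)=\sum_{j\in C}\min_{i\in S}c_{ij},\qquad \mathtt{cost}(S)=\mathtt{fac}(S)+\mathtt{serv}(S),$$
and set $\mathtt{cost}(\emptyset)=\infty$.

For $s\in S$ and $o\in F\setminus S$, a *delete* changes $S$ to $S-s$, and a *swap* changes it to $(S-s)+o$. An *add*, allowed only if $|S|<k$, changes it to $S+o$. A solution is a *local optimum* if none of these operations lowers its cost. The *locality gap* is the supremum of the ratio between the cost of a local optimum and the least cost of a solution.

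**Theorem 1.** *In every metric instance, every local optimum $S$ and every solution $O$ satisfy*
$$\mathtt{cost}(S)\le 2\cdot\mathtt{fac}(O)+5\cdot\mathtt{serv}(O).$$
*In particular, the locality gap is at most 5.*

The coefficients 2 and 5 are the same as those obtained in [3].

## 3 Service provider game

The game is played in a metric on $F\cup C\cup\{r\}$, where $r$ is a root. Each of $k$ providers either stays out, earning zero, or occupies a location in $F$ that no other provider occupies. The set $S$ of occupied locations is the *configuration*.

Each client is served by a nearest provider and pays it the distance from the client to the nearest other provider. The provider at $s$ spends $c_{sr}$ plus the distances to its clients, and its profit is its revenue minus this expense. If we put $f_i=c_{ir}$, the total expense of a nonempty configuration $S$ is $\mathtt{cost}(S)$.

The payment rule needs a convention when only one provider is present. In that case we let every client pay a fixed price $M>\max_{i\in F}\mathtt{cost}(\{i\})$. Define $\Phi(S)=\mathtt{cost}(S)$ for $S\neq\emptyset$, and $\Phi(\emptyset)=M|C|$.

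**Lemma 1.** *In configuration $S$, the provider at $s$ has profit $\Phi(S-s)-\Phi(S)$.*

*Proof.* If $S=\{s\}$, the revenue is $M|C|$ and the expense is $\mathtt{cost}(S)$. Otherwise, removing $s$ saves $f_s$ and raises the service cost of each client of $s$ from its distance to $s$ to the amount it pays. No other service cost changes. The net increase is therefore the revenue of $s$ minus its expense. ∎

A configuration is a (pure) *Nash equilibrium* if no provider can raise its profit by changing only its own choice. The *price of anarchy* is the supremum of the ratio between the total expense of an equilibrium and the least total expense of a nonempty configuration.

## 4 From Locality Gap to Price of Anarchy

**Theorem 2.** *The pure Nash equilibria of the game in Section 3 are exactly the local optima of the instance with $f_i=c_{ir}$.*

*Proof.* Fix a provider, and let $T$ be the set of locations occupied by the others. If its choice produces the configuration $S$, its profit is $\Phi(T)-\Phi(S)$. This is Lemma 1 when it occupies a location, and it is trivial when it stays out. So a deviation is profitable exactly when it lowers $\Phi$.

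The available deviations are leaving, moving and, if $|S|<k$, entering. These are the deletes, swaps and adds. Finally, $\Phi(\emptyset)$ exceeds the cost of every singleton. Hence the empty configuration is not an equilibrium, and a lone provider never gains by leaving. ∎

**Theorem 3.** *The pure price of anarchy of the game in Section 3 is at most 5.*

*Proof.* An equilibrium is a local optimum by Theorem 2, so Theorem 1 applies to it. ∎

## 5 Proof of Theorem 1

### 5.1 Notation and preliminaries

Fix a local optimum $S$ and assign each client to a nearest facility of $S$. Let $S_j$ be the service cost of client $j$, and let $N(s)$ be the set of clients assigned to $s$. For $j\in N(s)$, let
$$g_j=\min_{i\in S-s}c_{ij}-S_j\ \ge\ 0$$
be the extra distance from $j$ to its second choice. If $|S|=1$, instead let $g_j$ be any finite number at least as large as every distance and every opening cost.

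For $s\in S$, $o\in F$ and $D\subseteq C$, define
$$p_s=\sum_{j\in N(s)}g_j-f_s,\qquad\quad \mathtt{gain}(o,D)=\sum_{j\in D}(S_j-c_{oj})-f_o .$$
When $|S|\ge2$, we have $p_s=\mathtt{cost}(S-s)-\mathtt{cost}(S)\ge0$, and $p_s$ is the profit of $s$ in the game. When $|S|=1$, the choice of $g_j$ gives $p_s\ge 0$. Put
$$\lambda=\min_{s\in S}p_s\ \text{ if }|S|=k,\qquad\quad \lambda=0\ \text{ if }|S|<k .$$
In both cases $0\le\lambda\le p_s$ for all $s\in S$, and $\lambda|S|=\lambda k$.

### 5.2 Bounding the gain of a facility

**Lemma 2.** *For all $s\in S$, $o\in F$ and $D\subseteq C$,*
$$\mathtt{gain}(o,D)\le\sum_{j\in N(s)\setminus D}\min(g_j,c_{so})-f_s .$$

*Proof.* The set $(S-s)+o$ either equals $S$ or arises from it by a delete or a swap, so it costs no less than $S$. Its facility cost is at most $\mathtt{fac}(S)-f_s+f_o$.

Send the clients of $D$ to $o$. A client $j\in N(s)\setminus D$ can go to $o$ at extra cost at most $c_{so}$, or to its second choice at extra cost $g_j$. Its extra cost is thus at most $\min(g_j,c_{so})$. (If $|S|=1$, this minimum is $c_{so}$.) Leave all other clients in place. Then
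$$0\le f_o-f_s+\sum_{j\in D}(c_{oj}-S_j)+\sum_{j\in N(s)\setminus D}\min(g_j,c_{so}),$$
which is the claim. ∎

**Lemma 3.** *For all $o\in F$ and $D\subseteq C$, we have $\mathtt{gain}(o,D)\le\lambda$.*

*Proof.* If $|S|=k$, Lemma 2 gives $\mathtt{gain}(o,D)\le p_s$ for every $s\in S$. If $|S|<k$, adding $o$ and sending $D$ to it gives $0\le\mathtt{cost}(S+o)-\mathtt{cost}(S)\le-\mathtt{gain}(o,D)$. ∎

### 5.3 Sharing the facility cost

Fix $s\in S$. As $\theta$ increases from 0, the sum $\sum_{j\in N(s)}\min(2g_j,\theta)$ moves continuously from 0 up to $2f_s+2p_s$, which is at least $f_s+2\lambda$. We can therefore choose $\theta_s\ge0$ so that the *shares*
$$b_j=\min(2g_j,\theta_s),\qquad j\in N(s),$$
satisfy
$$\sum_{j\in N(s)}b_j=f_s+2\lambda. \tag{1}$$
Client $j$ is charged $S_j+b_j$. Since $\lambda|S|=\lambda k$, the total charge is
$$\sum_{j\in C}(S_j+b_j)=\mathtt{cost}(S)+2\lambda k. \tag{2}$$

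### 5.4 Bounding the charge to a set of clients

**Lemma 4.** *For all $o\in F$ and $D\subseteq C$,*
$$\sum_{j\in D}(S_j+b_j)\le 2f_o+2\lambda+5\sum_{j\in D}c_{oj}.$$

*Proof.* Let $s$ be a facility of $S$ nearest to $o$, and let $D'=D\cap N(s)$. A client $j\in D\setminus D'$ is assigned to some $s'\ne s$, so
$$S_j+g_j\le c_{sj}\le c_{oj}+c_{so}\le c_{oj}+c_{s'o}\le 2c_{oj}+S_j. \tag{3}$$
Hence $b_j\le 2g_j\le4c_{oj}$ for all $j\in D\setminus D'$. By the definition of $\mathtt{gain}$, it remains to show that
$$\mathtt{gain}(o,D)+\sum_{j\in D'}b_j\le f_o+2\lambda+4\sum_{j\in D'}c_{oj}. \tag{4}$$

*Case 1: $c_{so}\le\theta_s$.* Then $\min(g_j,c_{so})\le b_j$ for every $j\in N(s)$. Lemma 2 and (1) give
$$\mathtt{gain}(o,D)\le\sum_{j\in N(s)\setminus D}b_j-f_s=2\lambda-\sum_{j\in D'}b_j,$$
which implies (4).

*Case 2: $c_{so}>\theta_s$.* Then $b_j\le c_{so}\le S_j+c_{oj}$ for every $j\in D'$, so
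$$\sum_{j\in D'}b_j\le\mathtt{gain}(o,D')+f_o+2\sum_{j\in D'}c_{oj}.$$
By Lemma 3, both $\mathtt{gain}(o,D)$ and $\mathtt{gain}(o,D')$ are at most $\lambda$, and (4) follows. ∎

### 5.5 Bounding the total cost

Assign each client to a nearest facility of $O$. Apply Lemma 4 to each $o\in O$, with $D$ the set of clients assigned to it, and add the inequalities. By (2),
$$\mathtt{cost}(S)+2\lambda k\le2\cdot\mathtt{fac}(O)+2\lambda|O|+5\cdot\mathtt{serv}(O).$$
Since $\lambda\ge0$ and $|O|\le k$, this proves Theorem 1. ∎

As observed in [3], the factor 5 is best possible. Arya et al. [1] give metric k-median instances in which the ratio of a swap-optimal solution to the optimum tends to 5, and these are k-facility location instances with zero opening costs.

The final summation also works for a solution of the linear programming relaxation.

**Corollary 1.** *In a metric instance, suppose that $0\le x_{oj}\le y_o$ for all $o\in F$ and $j\in C$, that $\sum_o x_{oj}=1$ for all $j$, and that $\sum_o y_o\le k$. Then every local optimum $S$ satisfies*
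$$\mathtt{cost}(S)\le2\sum_{o}f_oy_o+5\sum_{o,j}c_{oj}x_{oj}.$$

*Proof.* For each $o\in F$, Lemma 4 with $D=\{j:S_j+b_j>5c_{oj}\}$ gives
$$\sum_{j\in C}x_{oj}(S_j+b_j-5c_{oj})\le y_o\sum_{j\in D}(S_j+b_j-5c_{oj})\le y_o(2f_o+2\lambda).$$
Sum over $o$ and use (2). ∎

## 6 Conclusions

In [3], an analysis of local search was used to bound the price of anarchy of a game. Here the game supplies the analysis: its least profit gives the Lagrange multiplier, and its VCG margins, doubled and capped, give the cost shares. One may ask whether similar shares can replace the test swaps in the analysis of heuristics that exchange several facilities at once.

## References

1. V. Arya, N. Garg, R. Khandekar, A. Meyerson, K. Munagala, and V. Pandit. "Local search heuristics for k-median and facility location problems." *SIAM Journal on Computing*, 33(3):544–562, 2004.
2. M. Charikar and S. Guha. "Improved combinatorial algorithms for facility location problems." *SIAM Journal on Computing*, 34(4):803–824, 2005.
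3. N. Devanur, N. Garg, R. Khandekar, V. Pandit, A. Saberi, and V. Vazirani. "Price of anarchy, locality gap, and a network service provider game." In *Proceedings of WINE*, 2005.
4. A. Gupta and K. Tangwongsan. "Simpler analyses of local search algorithms for facility location." arXiv:0809.2554, 2008.
5. K. Jain, M. Mahdian, E. Markakis, A. Saberi, and V. V. Vazirani. "Greedy facility location algorithms analyzed using dual fitting with factor-revealing LP." *Journal of the ACM*, 50(6):795–824, 2003.
6. K. Jain and V. V. Vazirani. "Approximation algorithms for metric facility location and k-median problems using the primal-dual schema and Lagrangian relaxation." *Journal of the ACM*, 48(2):274–296, 2001.
7. T. Kanungo, D. M. Mount, N. S. Netanyahu, C. D. Piatko, R. Silverman, and A. Y. Wu. "A local search approximation algorithm for k-means clustering." *Computational Geometry*, 28(2–3):89–112, 2004.
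8. E. Koutsoupias and C. H. Papadimitriou. "Worst-case equilibria." In *Proceedings of STACS*, pages 404–413, 1999.
9. J. Kulkarni and V. Mirrokni. "Robust price of anarchy bounds via LP and Fenchel duality." In *Proceedings of SODA*, 2015.
10. R. R. Mettu and C. G. Plaxton. "The online median problem." *SIAM Journal on Computing*, 32(3):816–832, 2003.
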